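# Weaving and Fraying the Persian Rug: gradient flow in the tied toy model of superposition at high sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large toy models of superposition are observed to learn a statistically symmetric solution whose loss matches that of an artificial "Persian rug" matrix. We derive this behavior from the training dynamics and find the time at which it becomes unstable. We treat the tied ReLU model with centered inputs, $n$ features and $d=rn$ dimensions, trained by population gradient flow from a Gaussian initialization. The ratio $r\in(0,1)$ is fixed, and the activation probability is fixed and sufficiently small. As $n\to\infty$, the loss follows an explicit curve down to the rug loss, all features acquire the same statistics, and their interference is Gaussian. This persists until time $\tau T$ for every $\tau<1$, where $T$ is an explicit constant times $\sqrt{d/\log n}$. While the loss is flat, the third cumulant of the data amplifies the most negative overlap by the factor $1/(1-\tau)$, which diverges at $T$. The probability that two features become macroscopically anti-aligned by time $\tau T$ is $n^{2-2/\tau^2+o(1)}$. We do not describe the flow after $T$.

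## 1 Introduction

To read features out of a neural network, one needs to know how training has arranged them. A layer often holds more features than it has dimensions, a situation known as superposition. Much of our intuition about the resulting geometry comes from one small autoencoder, the toy model of Elhage et al. (2022).

That model has produced two very different pictures. Small instances learn rigid shapes, such as antipodal pairs and polytopes. Cowsik, Dolev and Infanger (2024) trained large instances and saw no such shapes. All features had the same gain, bias and interference variance, and the interference was Gaussian. Taking this *statistical permutation symmetry* as given, they reduced the loss to three scalars. They then matched the trained loss with a rescaled projector built from a Hadamard matrix, which they called the Persian rug.

The symmetry itself was an empirical input, and related assumptions underlie later analyses (Guo, Liu and Gore, 2026). It cannot be explained by optimality: at high sparsity and $r\ge1/2$, antipodal pairs beat the rug by an unbounded factor (Section 3.1). An explanation has to come from the dynamics.

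In this work we give that explanation for tied weights, centered inputs and gradient flow, at fixed compression ratio and sufficiently high sparsity. There are two time scales. In a time of order one, the flow approaches the rug. In a time of order $\sqrt{d/\log n}$, every overlap between features evolves by the same scalar equation, $\dot w=-\gamma w^2$, whose solution diverges first for the most negative overlap. The two pictures therefore fit together. The force that creates anti-aligned pairs is still present in large models, but the time it needs grows with their size.

The proof rests on a feedback loop. A flow that depends stably on its random initialization must be statistically symmetric, by concentration of measure. Symmetry makes the interference Gaussian, and Gaussian interference makes the flow stable. This loop lets us follow all $\binom n2$ overlaps for polynomially long times.

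Section 2 defines the model and Section 3 states the results. Section 4 proves them, with computations deferred to the appendices. Section 5 discusses earlier work and what remains open.

## 2 The Model

The features $x_1,\dots,x_n$ are independent. Each is uniform on $[0,1]$ with probability $p$ and zero otherwise. The centered features $y_i=x_i-p/2$ have second and third moments
$$\kappa_2=p/3-p^2/4,\qquad \kappa_3=p(1-p)^2/4 .$$
Fix a rational $r\in(0,1)$ and let $d=rn$. The parameters are $\theta=(V,\mathbf b)$, where $V\in\mathbb R^{n\times d}$ has rows $v_i$. With $W=VV^T$, the loss and the training dynamics are
$$\mathcal L=\tfrac12\,\mathbb E\,\big|\mathbf x-\operatorname{ReLU}(W\mathbf y+\mathbf b)\big|^2,\qquad \dot\theta=-\nabla\mathcal L .$$
Initially $V$ has independent $\mathcal N(0,1/n)$ entries and $\mathbf b=0$. The weights are tied, as in Elhage et al. Centering does not change the functions the model can express, but it does affect the dynamics.

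We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. Lists indexed by features, such as $\mathbf b$, count as diagonal matrices inside $\|\cdot\|$. Constants $c,C>0$ never depend on $n$. Put
$$S=V^TV,\quad \Pi=VS^{-1}V^T,\quad e=\mathbf 1/\sqrt n,\quad \eta=\sqrt{\tfrac{\log n}{n}},\quad \eta_r=2\sqrt{r(1-r)}\,\eta .$$
The *macroscopic parameters* of feature $i$ are
$$m_i=(a_i,s_i,b_i),\qquad a_i=W_{ii},\qquad s_i=\textstyle\sum_jW_{ij}^2,$$
and $\bar m$ is their average. Finally, let
$$\omega=\max_{i\ne j}|W_{ij}|,\qquad \Lambda=\max_i\frac{\sum_{j\ne i}|W_{ij}|^3}{(\sum_{j\ne i}W_{ij}^2)^{3/2}} .$$
The Lyapunov ratio $\Lambda$ is the test of Gaussianity used by Cowsik et al. Statistical permutation symmetry means that $\Lambda$ and $\max_i|m_i-\bar m|$ tend to zero.

## 3 Main results

### 3.1 Fast descent to the rug

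With exactly Gaussian interference, a feature with parameters $(a,s,b)$ would have loss
$$F(a,s,b)=\tfrac12\,\mathbb E\big(x-\operatorname{ReLU}(ay+b+\sqrt{\kappa_2q}\,Z)\big)^2,\qquad q=s-a^2,$$
where $Z$ is standard normal. Subscripts on $F$ denote partial derivatives. A rescaled rank-$d$ projector with constant diagonal has $s=a^2/r$. The *rug loss* $f_*$ is the minimum of $f(a,b)=F(a,a^2/r,b)$ over $a>0$ and $b$.

Let $\rho$ be the Marchenko–Pastur law with ratio $r$ and mean one, which is the limiting spectrum of $S(0)$. Define $m(t)=(a,s,b)$ by
$$\dot\lambda_t(\nu)=-4F_a\lambda_t(\nu)-8F_s\lambda_t(\nu)^2,\quad \dot b=-F_b,\quad a=r\!\int\!\lambda_t\,d\rho,\quad s=r\!\int\!\lambda_t^2\,d\rho, \tag{1}$$
with $\lambda_0(\nu)=\nu$ and $b(0)=0$.

**Proposition 1.** *For each $r\in(0,1)$ there is $p_0(r)>0$ such that the following hold for $0<p<p_0(r)$.*

1. *The function $f$ has a unique minimizer $(a_*,b_*)$. Put $\lambda_*=a_*/r$ and $m_*=(a_*,a_*^2/r,b_*)$. The solution of (1) exists for all time, $m(t)\to m_*$, and $\lambda_t\to\lambda_*$ uniformly.*
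2. *$F_{bbb}>0$ along this trajectory and at $m_*$.*
3. *$F_s(m_*)>0$, the Hessian of $f$ at its minimizer is positive definite, and so is the quadratic form*
$$\mathcal Q(\dot a,g,\dot b)=\tfrac12\nabla^2F(m_*)[\dot a,\ \lambda_*\dot a+g,\ \dot b]+F_s(m_*)\,g^2/s_* .$$

*Moreover, $f_*/p^2\to\infty$ as $p\to0$.*

The proof is in Appendix A, and it is the only place where $p$ must be small.

For $r\ge1/2$, one can store $n-d$ antipodal pairs and $2d-n$ single features in orthogonal directions. Errors then occur only when both members of a pair fire, so the loss per feature is $O(p^2)$. By the last assertion of the proposition, the rug is far from optimal.

### 3.2 Statistical permutation symmetry and its instability

Put $\beta=\frac12\kappa_3F_{bbb}$, and let a star denote evaluation at $m_*$. Define
$$\gamma=4r(1-r)\lambda_*^2\beta_*,\qquad T=\frac1{\gamma\eta_r}=\frac{\sqrt{d/\log n}}{p(1-p)^2(1-r)^{3/2}\,a_*^2\,F_{bbb}(m_*)} .$$

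**Theorem.** *In the model of Section 2, fix $r$, $0<p<p_0(r)$ and $\tau\in(0,1)$, and let $n\to\infty$. Statements 1 and 2 hold with probability tending to one, uniformly for $0\le t\le\tau T$.*

1. ***Training finds the rug.*** *We have*
$$\mathcal L/n=F(m(t))+o(1),\qquad \bar m=m(t)+o(1),\qquad \max_i|m_i-\bar m|+\omega+\Lambda=O(\eta).$$
*For $t\ge n^{1/3}$ we also have $\|W-\lambda_*\Pi\|+\max_i|m_i-m_*|=o(\eta)$.*

2. ***All overlaps obey one law.*** *Simultaneously for all $i\ne j$,*
$$\Pi_{ij}(t)=\frac{\Pi_{ij}(0)}{1+\gamma t\,\Pi_{ij}(0)}+o(\eta). \tag{2}$$
*In particular, at time $\tau T$,*
$$\min_{i\neq j}\cos\angle(v_i,v_j)=-\frac{2+o(1)}{1-\tau}\sqrt{\frac{(1-r)\log n}{d}} .$$

3. ***Anti-aligned pairs break the symmetry.*** *There is $c_*>0$, depending only on $p$ and $r$, such that*
$$\mathbb P\Big(\min_{i\neq j}\cos\angle(v_i,v_j)\le-c_*\text{ at some time }t\le\tau T\Big)=n^{2-2/\tau^2+o(1)} .$$
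*The same estimate holds for the event that $\Lambda\ge c_*$ at some time $t\le\tau T$.*

Thus $T$ is critical in two senses. As $\tau\uparrow1$, the rescaled extreme overlap diverges in a typical run, and the exponent for macroscopic symmetry breaking reaches zero.

## 4 Extracting the Dynamics

### 4.1 Qualitative description

To leading order the loss is $\sum_iF(m_i)$, which does not distinguish one rug from another. The first correction is the skewness of the interference, approximately $\frac13\beta_*\sum_{i\ne j}W_{ij}^3$. Since $\beta_*>0$, it rewards large negative overlaps. Its gradient has entries of order $1/n$, while overlaps have order $n^{-1/2}$, so it acts over times of order $\sqrt n$. The extreme overlap is larger by a factor $\sqrt{\log n}$ and diverges correspondingly sooner.

### 4.2 Expanding the gradient

Let $Q_{ij}=W_{ij}^2$ for $i\ne j$ and $Q_{ii}=0$. Let $\chi$ be the largest Euclidean norm of a row of $Q$. Call a state *admissible* if $\|V\|\le C$, all $m_i$ lie in a fixed compact subset of $\{a>0,\ s>a^2\}$, and
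$$\textstyle\sum_{j\ne i}\min(W_{ij}^2,n^{-1/2})\ge c\quad\text{for every }i. \tag{3}$$
The square root of this sum is 1-Lipschitz in the row. So admissibility survives, with adjusted constants, any perturbation of small Frobenius norm.

When comparing two states we write $\Delta=\theta-\theta'$. Size parameters such as $\chi$ and $\omega$ then mean the larger of their two values. Let $G=\partial\mathcal L/\partial W$, so that $\dot V=-(G+G^T)V$.

**Lemma 1.** *On admissible states,*
$$G=D_a+2D_sW+D_\beta Q+R,\qquad \partial_{b_i}\mathcal L=F_b(m_i)+(R_b)_i ,$$
*where $D_a,D_s,D_\beta$ are diagonal with entries $F_a(m_i),F_s(m_i),\beta(m_i)$. The errors satisfy*
$$\|R\|+\|R_b\|+\tfrac1n\big|\mathcal L-\textstyle\sum_iF(m_i)\big|\le C\chi,\qquad |R-R'|+|R_b-R_b'|\le C\chi|\Delta|+e^{-n^{1/5}} .$$

The proof is in Appendix B. We suppress the exponentially small term from now on. Our arguments amplify it at most polynomially, and a real function that is Lipschitz up to an additive error is uniformly within that error of a Lipschitz function.

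### 4.3 Stability gives symmetry

We use Gaussian concentration (Boucheron, Lugosi and Massart, 2013): an $L$-Lipschitz real function $g$ of $V(0)$ satisfies
$$\mathbb P(|g-\mathbb Eg|>Lt)\le2e^{-nt^2/2}.$$
Suppose $g$ is defined only on a set $\Omega$ of probability at least $1/2$. By Lipschitz extension, the same bound holds on $\Omega$ around $\mathbb E[g\mid\Omega]$, with other constants.

A set is *negligible* if its probability is at most $n^{-D}$. Here $D$ is an arbitrary fixed number, on which constants may depend.

**Lemma 2.** *Let $\Omega$ be a set of initial conditions that is invariant under permuting features, with $\mathbb P(\Omega)\ge1/2$. Let $X$ be a permutation-equivariant $n\times n$ matrix function on $\Omega$ with $\|X\|\le C$. Outside a negligible subset of $\Omega$, the following hold.*

*(a) If the diagonal entries are $L$-Lipschitz, they differ from each other by $O(L\eta)$. If the off-diagonal entries are $L$-Lipschitz, they are $O(L\eta+1/n)$.*

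*(b) If $X=W$ is $O(1)$-Lipschitz in Frobenius norm and $\omega=O(\eta)$ on $\Omega$, then $\|Q-(e^TQe)ee^T\|=o(\eta)$.*

*Proof.* By equivariance, $\mathbb E[X\mid\Omega]$ has one diagonal value and one off-diagonal value. The norm bound forces the latter to be $O(1/n)$. Concentration and a union bound give (a).

For (b), let $|u|,|v|\le1$. Cauchy–Schwarz gives
$$|u^T(Q-Q')v|\le|W-W'|\Big(\sum_{i\ne j}u_i^2v_j^2(W_{ij}+W'_{ij})^2\Big)^{1/2}.$$
So $u^TQv$ has Lipschitz constant $C\min(\eta,\max_i|u_i|,\max_j|v_j|)$.

Put $k=(\log n)^{1/4}$. Split each vector into a light part, with coordinates at most $k/\sqrt n$, and a heavy part, with at most $n/k^2$ nonzero coordinates. Light vectors form a symmetric convex body, which has a $1/4$-net of size $9^n$ in its own norm. So does the unit ball. Hence $u^T(Q-\mathbb E[Q\mid\Omega])v=O(k/\sqrt n)$ uniformly when either vector is light.

Pairs of heavy vectors have nets of total size $\exp(Cn\log k/k^2)$, and so give $O(\eta\sqrt{\log k}/k)$. Both bounds are $o(\eta)$. Finally, $\mathbb E[Q\mid\Omega]$ is within $O(1/n)$ of a multiple of $ee^T$. ∎

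### 4.4 Symmetry gives stability

Put $h=\beta q$, $E=S-\lambda_*I$ and $\zeta=V^Te$. Collect the deviations from the rug in
$$N=\big(E,\ \zeta,\ (a_i-a_*)_i,\ (b_i-b_*)_i\big),$$
and let $\|N\|$ be the largest operator norm of its four components. We measure the distances from symmetry and from the rug by
$$\delta=\max_i|m_i-\bar m|+\|Q-q(\bar m)ee^T\|+n^{-1/2},\qquad \epsilon=\|N\|+\|Q-q_*ee^T\|+n^{-1/2}.$$
Then $\chi\le C\min(\delta,\epsilon)$. The identities
$$s_i-s_*=\lambda_*(a_i-a_*)+v_i^TEv_i,\qquad W-\lambda_*\Pi=VS^{-1}EV^T \tag{4}$$
show that $|m_i-m_*|$ and $\|W-\lambda_*\Pi\|$ are $O(\epsilon)$.

We discard once and for all a negligible set of initial conditions. On the rest, the spectral distribution and extreme eigenvalues of $S(0)$ converge to those of $\rho$, and $e^T\Pi(0)e\to r$.

**Lemma 3.** *The following hold for as long as the trajectory is admissible and $\delta=o(1)$.*

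*(a) On bounded time intervals, $\bar m=m(t)+o(1)$ and the spectrum of $S$ lies in $[1/C_0,C_0]$, where $C_0=C_0(p,r)$. For every $\epsilon_0>0$ there is a fixed time $t_0$ with $\epsilon(t_0)\le\epsilon_0$.*

*(b) If $\epsilon(t')$ is below a small constant, then $\epsilon(t)\le C\epsilon(t')e^{-c(t-t')}+C\sup_{[t',t]}\delta$ for $t\ge t'$.*

*Proof.* Lemma 1 gives the following equations, with coefficients evaluated at $\bar m$ and errors $O(\delta)$ in operator norm:
$$\dot S=-4F_aS-8F_sS^2-4h\zeta\zeta^T,\qquad \dot\zeta=-2(F_a+2F_sS+h)\zeta,\qquad \dot{\bar b}=-F_b . \tag{5}$$
Here $\bar a=\operatorname{Tr}S/n$ and $\bar s=\operatorname{Tr}S^2/n$. Compare $S(t)$ with $\lambda_t(S(0))$ in the norm $n^{-1/2}|\cdot|$, in which the rank-one term is $o(1)$. Grönwall's inequality gives $\bar m=m(t)+o(1)$. In particular $h\ge c$, by Proposition 1.

The quantity $\psi=e^T\Pi e$ satisfies $\dot\psi=-4h\psi(1-\psi)+o(1)$, so its limiting trajectory decays from $r$ to zero. Since $0\preceq\zeta\zeta^T\preceq\psi S$,
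$$\dot\lambda_{\max}\le-4F_a\lambda_{\max}-8F_s\lambda_{\max}^2+o(1),\qquad \dot\lambda_{\min}\ge-4(F_a+h\psi)\lambda_{\min}-8F_s\lambda_{\min}^2-o(1).$$
The first comparison equation is (1). The second is linear in $1/\lambda$ with convergent coefficients, and its solution lies below that of (1). At $m_*$ we have $F_a=-2\lambda_*F_s<0$, so both solutions tend to $\lambda_*$. This proves (a).

For (b), linearize (5) at $(\lambda_*I,0,b_*)$. The vector $\zeta$ decays at rate $2h_*$, and the traceless part of $E$ decays at rate $8\lambda_*F_s(m_*)$. The remaining two variables follow the linearization of $\dot a=-4af_a$, $\dot b=-f_b$, which is stable because $\nabla^2f\succ0$. The nonlinear terms are quadratic in operator norm, with constants independent of $n$. Variation of constants gives (b). ∎

The next lemma compares two trajectories, which need not be close to each other. Put $U=N-N'$, and define the error in the overlap equation by
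$$\xi=\dot\Pi+\gamma\,\Pi\circ\Pi .$$

**Lemma 4.** *There is $\bar\epsilon>0$ such that any two admissible trajectories with $\epsilon\le\bar\epsilon$ satisfy (a)–(c).*

*(a) $\frac d{dt}|\Delta|\le C\epsilon|\Delta|+C|Q-Q'|\le C(\epsilon+\omega)|\Delta|$.*

*(b) If $\epsilon+\omega\le\vartheta\le1$ on $[t-\vartheta^{-1/2},t]$, then $|U(t)|\le C\vartheta^{1/4}|\Delta(t-\vartheta^{-1/2})|$.*

*(c) For $i\ne j$, $|\xi_{ij}-\xi_{ij}'|\le C\epsilon|\Delta|+C\omega|U|$.*

*(d) Now drop the condition on $\epsilon$. Suppose that in both states $\|S^{-1}\|\le C$, and that $\delta$, $\omega$, the off-diagonal entries of $\Pi$ and the entries of $\Pi e$ are $O(\eta)$. Then $|\dot\Pi_{ij}-\dot\Pi'_{ij}|\le C\eta|\Delta|$ for $i\ne j$.*

The proof is in Appendix C.

### 4.5 Closing the loop

Let $t_1=n^{1/3}$ and $\mathcal A_\alpha=\{\max_{i\ne j}|\Pi_{ij}(0)|\le\alpha\eta_r\}$. For $\alpha>\alpha'>1$, let $\mathcal B_{\alpha,\alpha'}$ be the event that one pair has $\Pi_{ij}(0)\le-\alpha\eta_r$ and every other pair has $|\Pi_{kl}(0)|\le\alpha'\eta_r$. Appendix D shows that
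$$\mathbb P(\mathcal A_\alpha^c)\le n^{2-2\alpha^2+o(1)},\qquad \mathbb P(\mathcal B_{\alpha,\alpha'})=n^{2-2\alpha^2+o(1)},\qquad \min_{i\ne j}\frac{\Pi_{ij}(0)}{\eta_r}\xrightarrow{\ \mathbb P\ }-1 . \tag{6}$$

**Proposition 2.** *Fix $\alpha>1$ and $0<\tau<1/\alpha$. After a negligible set is removed from $\mathcal A_\alpha$, the following hold for all $t\le\tau T$.*

- *The state $\theta(t)$ is admissible and is an $O(1)$-Lipschitz function of $V(0)$.*
- *Statement 1 of the Theorem and equation (2) hold.*
- *For $t\ge t_1$, we have $\epsilon=o(\eta)$ and $\max_{i\ne j}|\xi_{ij}|=o(\eta^2)$.*

*Proof.* Choose $\epsilon_0\ll\bar\epsilon$, then $t_0$ from Lemma 3, and then a large constant $M$. Let $\Omega_t\subset\mathcal A_\alpha$ consist of the initial conditions whose trajectories satisfy the following up to time $t$:

- $\omega\le M\eta$;
- before $t_0$, the spectrum of $S$ lies in $[1/(2C_0),2C_0]$ and every $m_i$ is within a small constant of the solution of (1);
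- after $t_0$, we have $\epsilon\le\bar\epsilon$ and $\int_{t_0}^{t}\epsilon\le1$.

This set is permutation invariant, and its trajectories are admissible. Suppose $\mathbb P(\Omega_t)\ge3/4$. We derive improved bounds on $[0,t]$.

Each use of Lemma 2 below is made on a time grid of mesh $n^{-3}$, which suffices because $|\dot\theta|\le C\sqrt n$. We remove its exceptional set, which is permutation invariant, before the next step.

**Stability.** By Lemma 1, the vector field is $C$-Lipschitz between admissible states. Use this before $t_0$ and Lemma 4(a) afterwards. On $\Omega_t$ the flow then has Lipschitz constant at most
$$\exp\big(C(t_0+1+M\eta t)\big)=O(1).$$
Up to time $t_1$ this has a bound independent of $M$, because $\eta t_1\to0$.

**Symmetry.** Lemma 2 gives $\max_i|m_i-\bar m|=O(\eta)$. Hence $e^TQe=q(\bar m)+O(\eta^2)$, and Lemma 2(b) gives $\|Q-q(\bar m)ee^T\|=o(\eta)$. Lemma 3 now applies, and $\epsilon=O(\eta)$ after time $t_1/4$.

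**Improved symmetry.** Apply Lemma 4(b) with $\vartheta=C\eta$. Together with (4), it shows that each $m_i$ is $O(\eta^{1/4})$-Lipschitz after time $t_1/2$. So $\delta=o(\eta)$ there, by Lemma 2(a). Lemma 3(b) then gives $\epsilon=o(\eta)$ after $t_1$. Since $\eta T=O(1)$, both $\sup_{[t_0,t]}\epsilon$ and $\int_{t_0}^t\epsilon$ are at most $C\epsilon_0+o(1)$.

**Early overlaps.** Lemma 2(a), applied to $\Pi$ and to $\operatorname{diag}(\Pi e)$, supplies the remaining hypotheses of Lemma 4(d). The off-diagonal entries of $\dot\Pi$ are therefore $O(\eta)$-Lipschitz, and so they are $O(\eta^2)$. Thus $\Pi_{ij}$ changes by $o(\eta)$ before $t_1$.

**Late overlaps.** After $t_1$, Lemma 4(b) and (c) show that $\xi_{ij}$ is $o(\eta)$-Lipschitz. Lemma 2(a) gives
$$\xi_{ij}=o(\eta^2)+O(1/n)=o(\eta^2).$$
Measure time in units of $T$. Then $\phi=\Pi_{ij}/\eta_r$ satisfies $\phi'=-\phi^2+o(1)$, with $|\phi(0)|\le\alpha<1/\tau$. This proves (2).

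**Continuation.** Before $t_1$, Lemma 2(a) gives $\omega\le C\eta$ with $C$ independent of $M$. After $t_1$, (2) and (4) give
$$\omega\le\Big(\frac{\lambda_*\alpha}{1-\tau\alpha}+o(1)\Big)\eta_r .$$
So for large $M$, every condition defining $\Omega_t$ holds with room to spare outside a negligible set. The conditions then persist until $t+n^{-3}$.

At time zero they hold on $\mathcal A_\alpha$ outside a negligible set. There are fewer than $n^4$ steps and $D$ is arbitrary, so induction reaches $\tau T$.

Finally, $\bar m=m(t)+o(1)$ uniformly, by Lemma 3(a) on bounded intervals and Lemma 3(b) afterwards. Lemma 1 gives the loss, and $\Lambda\le C\omega$. ∎

Together with (6), this proves statements 1 and 2 of the Theorem. Letting $\alpha\uparrow1/\tau$ proves the upper bounds in statement 3.

### 4.6 Growth of an anti-aligned pair

For the lower bounds, we follow one exceptional overlap until it has order one. Fix $1<\alpha'<1/\tau<\alpha$, and take $D>2\alpha^2$.

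**A reference trajectory.** Choose $\alpha_0$ so large that $\mathcal A_{\alpha_0}^c$ is negligible. Let $\mathcal G_0$ and $\mathcal G_1$ be the good sets of Proposition 2 for the parameters $(\alpha_0,1/(2\alpha_0))$ and $(\alpha',\tau)$. Their intersection has probability at least $1/2$.

Apply Gaussian concentration to the distance from this intersection. All but a negligible part of $\mathcal B_{\alpha,\alpha'}$ lies in $\mathcal G_0$ and within distance $C\eta$ of $\mathcal G_0\cap\mathcal G_1$. Take such an initial condition $\theta(0)$, and a nearby $\theta'(0)\in\mathcal G_0\cap\mathcal G_1$.

Call the exceptional pair $\{1,2\}$. Put $w=-\Pi_{12}$, and let $w_2$ be the largest $|\Pi_{ij}|$ among the other pairs. Proposition 2 gives $|\Delta|=O(\eta)$ up to time $2t_1$. At that time,
$$w\ge(\alpha-o(1))\eta_r,\qquad w_2/w\le\alpha'/\alpha+o(1).$$
On $[t_1,\tau T]$, the reference trajectory has $\epsilon'=o(\eta)$, $\xi'_{ij}=o(\eta^2)$ and $\omega'\le M\eta$.

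**Differential inequalities.** Starting at $2t_1$, suppose that $w$ has been increasing, is still small, and satisfies $|\Delta|\le C_1w$. Then $\theta$ is admissible and $\epsilon+\omega=O(w)$. Lemma 4(b) gives $|U|=O(w^{5/4})$, and so
$$\epsilon\le\epsilon'+|U|+|Q-Q'|=o(\eta)+O(w^{5/4}).$$
Lemma 4(c) now gives $|\xi_{ij}|\le\varkappa w^2$ for all $i\ne j$, where $\varkappa=o(1)+O(w^{1/4})$. These implicit constants may depend on $C_1$ and $M$. Consequently
$$|\dot w-\gamma w^2|\le\varkappa w^2,\qquad \dot w_2\le\gamma w_2^2+\varkappa w^2 .$$
In particular, $w$ keeps increasing. Separating the pair $\{1,2\}$ from the others in Lemma 4(a) gives
$$\tfrac d{dt}|\Delta|\le C(w+M\eta)^2+C(w_2+M\eta)|\Delta| .$$
Here $C$ depends only on $p$ and $r$, once $w$ is small enough that $\epsilon|\Delta|\le w^2$.

Change time by $d\ell=w\,dt$, and put $k=w_2/w$ and $\varrho=|\Delta|/w$. Then
$$\frac{dk}{d\ell}\le-\gamma k(1-k)+\varkappa(1+k),\qquad \frac{d\varrho}{d\ell}\le C\Big(1+\frac{M\eta}w\Big)^2-\Big(\frac\gamma2-Ck-\frac{CM\eta}w\Big)\varrho . \tag{7}$$

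**Growth to $n^{-1/4}$.** While $w\le n^{-1/4}$ we have $\varkappa=o(1)$. Since $k$ starts a fixed amount below one, $k\le e^{-c\ell}+o(1)$. Also $\eta/w\le Ce^{-\gamma\ell/2}$. So (7) bounds $\varrho$ by a constant independent of $C_1$. Taking $C_1$ larger than that constant justifies our supposition.

Thus $w$ reaches $n^{-1/4}$ by time $(1/\alpha+o(1))T$. By then $\ell\to\infty$. Hence $k=o(1)$, $M\eta/w=o(1)$ and $\varrho\le4C/\gamma$, both at that time and throughout the preceding window used in Lemma 4(b).

**Growth to order one.** Repeat the argument with $C_1=8C/\gamma$. All constants now depend only on $p$ and $r$. By (7), $k$ stays small and $\varrho<C_1$ until $w$ reaches a small constant $w_0(p,r)$. This takes a further time $O(n^{1/4})$, so it happens before $\tau T$.

At that moment $\epsilon\ll w_0$, and (4) gives $W_{12}\le-\lambda_*w_0/2$. The parameters $m_1,m_2$ are close to $m_*$, so both events in statement 3 occur for a suitable $c_*(p,r)$. Now use (6) and let $\alpha\downarrow1/\tau$. This completes the proof of the Theorem. ∎

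## 5 Discussion

### 5.1 Summary

For sufficiently sparse centered data, gradient flow in the tied toy model produces statistical permutation symmetry and reaches the rug loss. For times $o(T)$, the learned overlaps are to leading order those of the initial projector $\Pi(0)$, so they reflect only the random seed. On the scale $T$ they change substantially while the limiting loss stays constant. A flat loss curve is therefore not evidence that the feature geometry has converged.

### 5.2 Relationship to other works

#### 5.2.1 Toy models of superposition

Elhage et al. (2022) introduced the model and found antipodal pairs in it. The function $F$, the statistic $\Lambda$ and the rug are due to Cowsik et al. (2024), whose experiments used untied weights and Adam. Guo et al. (2026) extend the Gaussian approximation to solutions that discard features. Basu Roy Chowdhury and Weiner (2026) and Ivanitskiy et al. (2026) prove static loss and recovery bounds.

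On the dynamical side, Chen et al. (2023) study transitions between critical points with two hidden dimensions. Ivanov et al. (2026) relate gradient flow to spectral transport and identify tight-frame fixed points. Lecomte et al. (2023) proposed, in a different regime, that accidents of initialization decide which features come to share a direction.

#### 5.2.2 Dynamics of autoencoders

Equation (1) is a version of the linear network dynamics of Saxe, McClelland and Ganguli (2014), with self-consistent coefficients.

The closest rigorous results concern autoencoders with a nonlinear encoder and a linear decoder. Shevchenko et al. (2023) treat Gaussian data at proportional width. Kögler et al. (2024) show that a one-bit autoencoder trained on sparse Gaussian data follows the Gaussian trajectory for bounded times. For other data they observe a plateau and leave its time scale open. Our theorem addresses the corresponding question for the ReLU toy model.

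#### 5.2.3 Methods

Huang and Sellke (2022) use concentration of Lipschitz algorithms to study spin glasses. Here the Lipschitz constant must itself be controlled through that concentration. Slow drift along a manifold of minimizers is classical in fixed dimension (Katzenberger, 1991). The slow escape caused by a cubic term is familiar from single-index models (Ben Arous, Gheissari and Jagannath, 2021), where only one overlap needs to be followed.

### 5.3 Remaining questions and future directions

**Beyond $T$.** We have not proved that a macroscopic pair appears with probability tending to one just after $T$, or that the loss later falls below $f_*$. Both require control of many growing pairs at once. Extrapolating (2) suggests that a positive fraction of features is affected near time $\sqrt2\,T$. We leave this as a conjecture.

**Other training procedures.** Untied weights, uncentered inputs, minibatch noise and Adam are not covered. Lemma 2 is not specific to gradient flow, but each of these variants needs its own stability estimate.

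**Denser data.** Outside Appendix A, we use only the three numbered conclusions of Proposition 1. It would be useful to find the full set of $(p,r)$ where they hold, and to see whether its boundary marks the onset of discarded features.

## Appendix A. The macroscopic parameters

We prove Proposition 1. In this appendix $r$ is fixed, $p\to0$, and constants do not depend on $p$. Write the preactivation as
$$z=ax+\mu+\sigma Z,\qquad \mu=b-ap/2,\qquad \sigma^2=\kappa_2q ,$$
and let $u$ be uniform on $[0,1]$.

**A compact sublevel set.** Let
$$\mathcal K=\{a\ge0,\ s\ge a^2/r,\ F\le(1-r/2)p/6\}.$$
At $m(0)$ we have $a=q=r$ and $b=0$. So $F=\frac p6\big((1-r)^2+\frac r2+o(1)\big)$, and $m(0)\in\mathcal K$.

On $\mathcal K$, the variable $z_1=au+\mu+\sigma Z$ satisfies $\mathbb E(u-(z_1)_+)^2\le(1-r/2)/3$. Hence $\mathbb P(z_1>0)\ge r/6$ and $\mathbb E(z_1)_+^2\le4/3$, so $\mathbb P(0<z_1<C)\ge r/12$. The density of $z_1$ is at most $\min(1/a,1/\sigma)$. Therefore $a$ and $\sigma$ are bounded, and then so is $\mu$.

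Inactive features give $\mathbb E(\mu+\sigma Z)_+^2=O(p)$. Every limit of points of $\mathcal K$ as $p\to0$ thus satisfies
$$\sigma=0,\qquad \mu\le0<a+\mu . \tag{8}$$
For small $p$, it follows that $\mathcal K$ is a compact subset of $\{a\geq c,\ \sigma>0\}$, where $F$ is smooth.

**The third derivative.** Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Differentiating and integrating by parts in $u$ gives
$$F_{bbb}=(1-p)\varphi(\mu)+p\Big(1+\frac1a\Big)\int_0^1\varphi(au+\mu)\,du-\frac pa\,\varphi(a+\mu).$$
If $a+2\mu\ge0$, the integrand is everywhere at least $\varphi(a+\mu)$. Otherwise, (8) shows that the integral is $1/a+o(1)$ and that $\varphi(a+\mu)=o(1)$. So $F_{bbb}>0$ on $\mathcal K$.

**Critical points of $f$.** Let $\Xi=(z-x)1_{z>0}$ and $\mathcal E=\mathbb E\,\Xi^2>0$. Shifting or rescaling $z$ preserves the relation $s=a^2/r$. So at a critical point of $f$, we have $\mathbb E\,\Xi=\mathbb E\,\Xi z=0$. These two equations imply
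$$\mathbb E\,\Xi x=-\mathcal E,\qquad \sigma\,\mathbb E\,\Xi Z=a\mathcal E,\qquad F_s=\frac{a\mathcal E}{2q}>0 . \tag{9}$$
The same argument shows that $\nabla F$ never vanishes on $\mathcal K$.

Consider critical points of $f$ in $\mathcal K$. They have $\sigma\asymp\sqrt p$. The equation $\mathbb E\,\Xi=0$ gives $\mathbb Ez_+\le p$, so $\mu/\sigma\to-\infty$. Inactive features therefore contribute $o(p)$ to $\mathbb E\,\Xi z$ and to $\mathcal E$.

If $\mu$ had a negative limit, they would also contribute $o(p)$ to $\mathbb E\,\Xi$. In the limit, $(a-1)u+\mu$ would then be orthogonal to all affine functions on $[-\mu/a,1]$, which is impossible. Hence $\mu\to0$, and then $\mathbb E\,\Xi z=0$ gives $a\to1$. Thus
$$cp(\mu^2+\sigma^2)\le\mathcal E=o(p),$$
where the lower bound comes from the event $\{x\ge\frac12,\ |Z|\le1\}$. In particular $2f\ge\mathcal E\gg p^2$.

**The Hessian.** At such a point, move $(a,s,b)$ in the direction $(\dot a,(a/r)\dot a+g,\dot b)$. Put $k=\dot\sigma/\sigma$, and write
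$$\dot z=k(z-x)+k_1x+k_0 .$$
Then $\dot a=k_1+o(1)k$ and $g=(2q+o(1))k+O(k_1)$, and $(k,k_1,k_0)$ determines the direction. Also $\ddot\sigma/\sigma=-k^2-\dot a^2/q$. With $\delta_0$ the Dirac mass, (9) gives
$$\ddot F=\mathbb E[1_{z>0}\dot z^2]-\mathbb E[x\,\delta_0(z)\dot z^2]-a\mathcal E(k^2+\dot a^2/q).$$
The first term is at least $\mathcal Ek^2-2\mathcal Ekk_1+cp(k_0^2+k_1^2)$.

On $\{z=0\}$ we have $x=-(\mu+\sigma Z)/a$, so $\mathbb E[x^j\delta_0(z)]\le Cp(|\mu|+\sigma)^j$ for $j=1,3$. The second expectation is therefore at most $o(\mathcal E)k^2+o(p)(k_0^2+k_1^2)$. Since $a\to1$ and $\mathcal E=o(p)$,
$$\ddot F\ge cp(k_0^2+k_1^2)-o(\mathcal E)k^2 .$$
On the other hand, (9) gives $F_sg^2/s\ge c\mathcal Ek^2-C\mathcal Ek_1^2$. So $\mathcal Q$ is positive definite at every critical point of $f$ in $\mathcal K$. The same holds for the Hessian of $f$, because $\frac12\nabla^2f[\dot a,\dot b]=\mathcal Q(\dot a,(a/r)\dot a,\dot b)$.

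**Uniqueness.** At a fixed threshold $\vartheta=-\mu/a$, the function $f$ is quadratic in $a$, with a positive minimizer. Call its minimum $\hat f(\vartheta)$. Taking $a=1$ shows that $\hat f=o(p)$ when $\sqrt p\ll\vartheta\ll1$. So $f$ attains its minimum in $\mathcal K$.

All critical points in $\mathcal K$ have thresholds in this range and are strict local minima. Two of them would enclose a local maximum of $\hat f$, which would be another critical point in $\mathcal K$. So there is exactly one.

**Convergence.** Equation (1) has the solution $1/\lambda_t(\nu)=A/\nu+B$, where
$$\dot A=4F_aA,\qquad \dot B=4F_aB+8F_s,\qquad A(0)=1,\quad B(0)=0 .$$
Along it,
$$\dot F=-4r\!\int\!\lambda_t(F_a+2F_s\lambda_t)^2\,d\rho-F_b^2 .$$
Also $s\ge a^2/r$ by Cauchy–Schwarz, so $m(t)$ stays in $\mathcal K$.

Let $\nu_+$ be the upper edge of $\rho$, where the density vanishes like a square root. Write $1/\lambda_t=A(1/\nu-1/\nu_+)+B_+$. The function $(1/\nu-1/\nu_+)^{-1}$ is $\rho$-integrable, so the lower bound on $a$ bounds $A$ and $B_+$ from above. Its square is not integrable, so the upper bound on $s$ bounds $B_+$ away from zero.

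The orbit is therefore global and precompact. By LaSalle's invariance principle, its limit points satisfy $F_b=0$ and $F_a+2F_s\lambda\equiv0$. Since $\nabla F\ne0$, the function $\lambda$ is constant there. So each limit point is the unique critical point of $f$ in $\mathcal K$. ∎

## Appendix B. Bounding the non-Gaussian error

We prove Lemma 1. Fix a row of $W$, with diagonal entry $a$, bias $b$ and off-diagonal part $w$.

**Smoothing.** For $a\ge c$, the function $\frac12\mathbb E(x-(ay+z)_+)^2$ has locally Lipschitz first derivatives, and they are uniformly Lipschitz in $z$. So the flow is locally well posed while all $a_i>0$.

Add independent Gaussian noise of standard deviation $\varsigma=e^{-n^{1/4}}$ to the preactivation. This changes the row's loss and each of its partial derivatives by $O(\varsigma)$, which accounts for the additive error in the lemma. Let $\ell(a,b,w)$ be the smoothed row loss.

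The characteristic function of $y$ at frequency $k$ has modulus at most $\exp(-c\min(k^2,1))$. By (3), that of the smoothed interference has modulus at most
$$\exp\big(-c\min(k^2,\sqrt n)-\varsigma^2k^2/2\big).$$
By Fourier inversion, its density has bounded derivatives of each fixed order, uniformly in $n$. This remains true if two summands are deleted, or if any summands are replaced by Gaussians of the same variance. Hence each fixed-order derivative of $\ell$ in $a$, $b$ and at most two coordinates of $w$ is bounded.

**Expansion.** Let $\Gamma$ be $\ell$ or one of its derivatives in $(a,b)$. Taylor expansion in $w_j$, using $\mathbb Ey=0$, gives
$$\partial_{w_j}\Gamma=\kappa_2w_j\,\partial_b^2\Gamma+\tfrac12\kappa_3w_j^2\,\partial_b^3\Gamma+t_j , \tag{10}$$
where $t_j$ vanishes to third order at $w_j=0$. For $k\ne j$, the derivative $\partial_{w_k}t_j$ also vanishes at $w_k=0$. Therefore
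$$t_j,\ \partial_at_j,\ \partial_bt_j=O(|w_j|^3),\qquad \partial_{w_j}t_j=O(w_j^2),\qquad \partial_{w_k}t_j=O(|w_k||w_j|^3).$$
Both $\sum_j|w_j|^3$ and $\max_jw_j^2$ are $O(\chi)$. So the vector $(t_j)$ has a Jacobian of operator norm $O(\chi)$.

Let $\Gamma^0$ be the corresponding derivative of $F(a,a^2+|w|^2,b)$. It satisfies $\partial_{w_j}\Gamma^0=\kappa_2w_j\partial_b^2\Gamma^0$. Replacing the $y_j$ by Gaussians one at a time gives $\Gamma-\Gamma^0=O(\chi)$. By (10), the gradient of $\Gamma-\Gamma^0$ also has Euclidean norm $O(\chi)$.

**The bounds.** Substitute these estimates into (10) with $\Gamma=\ell$. We obtain $R=D_1+D_2W+R_1$, where $D_1,D_2$ are diagonal of size $O(\chi)$. The matrix $R_1$ has zero diagonal, and
$$|(R_1)_{ij}|\le C(\chi W_{ij}^2+|W_{ij}|^3).$$
Its absolute row and column sums are $O(\chi)$, so $\|R\|=O(\chi)$. The bounds on $R_b$ and on the loss are cases of $\Gamma-\Gamma^0=O(\chi)$.

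Each row of $(R,R_b)$ depends only on $(a,b,w)$, and both its norm and its Jacobian are $O(\chi)$. If two values of $(a,b,w)$ are within a small constant of each other, integrate along the segment between them, on which (3) persists. Otherwise use the bound on the norm. Summing squares over the rows gives the Lipschitz estimate. ∎

## Appendix C. Comparing two trajectories

We prove Lemma 4. We repeatedly compare matrix products by changing one factor at a time, using $|XYZ|\le\|X\|\,|Y|\,\|Z\|$. In particular, a product of bounded Lipschitz factors, two of which have operator norm $O(\epsilon)$, changes by $O(\epsilon|\Delta|)$.

**Parts (a) and (b).** Define a symmetric operator $H$, depending on $V$, by the quadratic form
$$\tfrac12\langle N,HN\rangle=F_s(m_*)|E|^2+h_*|\zeta|^2+\tfrac12\sum_i\nabla^2F(m_*)[\hat a_i,\ \lambda_*\hat a_i+v_i^TEv_i,\ \hat b_i]$$
on arbitrary tuples $N=(E,\zeta,\hat a,\hat b)$. The Gram matrix of the tensors $v_iv_i^T$ is $W\circ W$, whose row sums are $s_i$. Hence
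$$\textstyle\sum_i(v_i^TEv_i)^2\le(s_*+C\epsilon)|E|^2 .$$
Since $\mathcal Q$ is positive definite, $H\succeq cI$ when $\bar\epsilon$ is small.

Expand $F$ around $m_*$. At that point $F_a=-2\lambda_*F_s$ and $F_b=0$, so the linear terms sum to $F_s(m_*)|E|^2$ plus a constant. By (4), the function $\sum_iF(m_i)+h_*|\zeta|^2$ is therefore a constant, plus $\frac12\langle N,HN\rangle$, plus cubic Taylor remainders.

Let $J$ be the derivative of $\theta\mapsto N$. The gradient of this function is $J^THN$, plus terms with two factors of operator norm $O(\epsilon)$. By Lemma 1, the rest of $\nabla\mathcal L$ comes from $D_\beta Q-h_*ee^T+R$ and from $R_b$. These have operator norm $O(\epsilon)$, and they change by $O(\epsilon|\Delta|+|Q-Q'|)$. Thus
$$\|\dot V\|\le C\epsilon,\qquad \dot\Delta=-J^THU+O(\epsilon|\Delta|+|Q-Q'|).$$

The map $N$ is quadratic, so $J\Delta-U$ has trace norm $O(|\Delta|^2)$. Also $\|HU\|=O(\epsilon)$. Therefore
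$$\tfrac12\tfrac d{dt}|\Delta|^2\le-\langle U,HU\rangle+C\epsilon|\Delta|^2+C|Q-Q'|\,|\Delta| . \tag{11}$$
Since $|Q-Q'|\le C\omega|\Delta|$, this proves (a).

Next, $\dot U=J\dot\Delta+(J-J')\dot\theta'$, and the last term is $O(\epsilon|\Delta|)$. Also $\|\dot H\|=O(\epsilon)$ and $|U|\le C|\Delta|$. Under the hypothesis of (b), these give
$$\tfrac d{dt}\langle U,HU\rangle\le-2|J^THU|^2+C\vartheta|\Delta|^2 .$$
Let $\Delta_0$ be the value of $|\Delta|$ at the start of the window. By (a), $|\Delta|\le C\Delta_0$ throughout. Integrating (11) shows that $\langle U,HU\rangle\le C\vartheta^{1/2}\Delta_0^2$ at some time in the window. Afterwards it can increase by at most $C\vartheta^{1/2}\Delta_0^2$. This proves (b).

**The projector equation.** We have $\dot\Pi=-(Y+Y^T)$, where $Y=(I-\Pi)(G+G^T)\Pi$. Note that $(I-\Pi)W=0$. So for any reference value $m_\circ$,
$$Y=2(I-\Pi)\big[\tilde D_a\Pi+\tilde D_sW+\beta(m_\circ)Q\Pi+\tilde R\,\Pi\big]. \tag{12}$$
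A tilde on a diagonal matrix means that its value at $m_\circ$ has been subtracted, and $\tilde R$ is the symmetric part of $R+\tilde D_\beta Q$.

**Part (c).** Take $m_\circ=m_*$ and fix $i\ne j$. The matrix $\tilde R$ has norm $O(\epsilon)$ and changes by $O(\epsilon|\Delta|)$, because the rows of $Q$ have norm $O(\epsilon)$.

The matrices $\tilde D_a,\tilde D_s$ have norm $O(\epsilon)$. By (4), they change by $O(|U|+\epsilon|\Delta|)$. They enter $Y_{ij}$ through the vectors $((I-\Pi)_{ik}\Pi_{kj})_k$ and $((I-\Pi)_{ik}W_{kj})_k$. Every coordinate of these vectors contains an off-diagonal factor, so their norms are $O(\omega+\epsilon)$. All these terms therefore obey the bound in (c).

For the remaining term, write $\Pi=rI+P$. Then
$$(I-\Pi)Q\Pi=r(1-r)Q+(1-r)QP-rPQ-PQP .$$
Consider the last three products. The entries of $Pe$ are $O(\epsilon)$, and $\|Q-q_*ee^T\|\le\epsilon$. So the columns of $Q$ and of $QP$ have norm $O(\epsilon)$. Changing a factor $P$ thus changes an entry by $O(\epsilon|\Delta|)$.

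By (4), the rows of $P\circ P$ also have norm $O(\epsilon)$. Cauchy–Schwarz then bounds the effect of changing $Q$:
$$|((Q-Q')P)_{ij}|\le C|\Delta|\Big(\sum_k(Q+Q')_{ik}P_{kj}^2\Big)^{1/2}\le C\epsilon|\Delta|,$$
$$|(P(Q-Q')P)_{ij}|\le C|\Delta|\Big(\sum_{k,l}P_{ik}^2(Q+Q')_{kl}P_{lj}^2\Big)^{1/2}\le C\epsilon|\Delta| .$$

What remains of $\xi_{ij}$ is
$$-4r(1-r)\beta_*\,(W-\lambda_*\Pi)_{ij}\,(W+\lambda_*\Pi)_{ij} .$$
By (4), the first matrix entry is $O(\epsilon)$ and changes by $O(|U|+\epsilon|\Delta|)$. The second is $O(\omega+\epsilon)$ and changes by $O(|\Delta|)$. This proves (c).

**Part (d).** Take $m_\circ=\bar m$ in (12). The estimates for $\tilde D_a$, $\tilde D_s$ and $\tilde R$ are as above, with $\eta$ in place of $\epsilon$ and $\omega$, and $|\Delta|$ in place of $|U|$. In the remaining term, $\beta(\bar m)$ changes by $O(n^{-1/2}|\Delta|)$ and $Q$ changes by $O(\eta|\Delta|)$. The columns of $Q$ and of $Q\Pi$ have norm $O(\eta)$, which bounds the effect of changing either projector. ∎

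## Appendix D. The initial overlaps

We prove (6). The matrix $\Pi(0)$ is a uniformly random rank-$d$ projector. Any $4\times4$ principal submatrix has the law of
$$(Y_1+Y_2)^{-1/2}\,Y_1\,(Y_1+Y_2)^{-1/2},$$
where $Y_1,Y_2$ are independent standard Wishart matrices with $d$ and $n-d$ degrees of freedom. Outside a negligible set, its off-diagonal entries equal
$$\big((1-r)Y_1-rY_2\big)_{ij}/n+O(\eta^2).$$
The leading terms have variance $r(1-r)/n$ and are uncorrelated for distinct pairs. Each is an average of independent centered variables of two fixed types, with finite exponential moments near zero.

Cramér's moderate deviation theorem says that such an average exceeds $k$ standard deviations with probability $\exp(-(1+o(1))k^2/2)$, when $1\ll k\ll\sqrt n$. Apply it to one entry, and to the combinations $\pm\alpha\Pi_{ij}\pm\alpha'\Pi_{kl}$. For distinct pairs this gives
$$\mathbb P(\pm\Pi_{ij}\ge\alpha\eta_r)=n^{-2\alpha^2+o(1)},\qquad \mathbb P(|\Pi_{ij}|\ge\alpha\eta_r,\ |\Pi_{kl}|\ge\alpha'\eta_r)\le n^{-2\alpha^2-2\alpha'^2+o(1)} .$$

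A union bound gives the estimate for $\mathcal A_\alpha^c$. Since $\alpha'>1$, summing the second bound over $\{k,l\}$ gives a quantity of lower order than the first. The events that make up $\mathcal B_{\alpha,\alpha'}$, one for each exceptional pair, are disjoint. This gives its probability.

Letting $\alpha\downarrow1$ shows that $\mathbb P(\min_{i\ne j}\Pi_{ij}\le-\eta_r)\ge n^{-o(1)}$. This minimum is a Lipschitz function of $V(0)$ on the set where $S(0)$ and $S(0)^{-1}$ are bounded. So it deviates from its mean by more than $t\eta$ with probability at most $Cn^{-ct^2}$. The mean is therefore at most $-\eta_r+o(\eta)$. Concentration and the bound on $\mathcal A_\alpha^c$ give the last assertion of (6). ∎
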